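# Accelerated Descent through Self-Adaptation of Learning Rate and Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear conjugate gradient methods and many self-adaptive learning procedures combine the current gradient with the previous step and choose the two coefficients so that the cost decreases. To our knowledge, no procedure of this kind has been proved to beat steepest descent by a power of the condition number κ on all smooth strongly convex functions. We present one that does. It lowers the cost at every step, needs no problem constants, and attains relative accuracy ε in an expected $\kappa^{2/3}(\log\kappa)^{O(1)}\log(1/\epsilon)$ steps in any dimension. On smooth convex functions its error after $T$ steps is of order $T^{-3/2}$, up to logarithms. A step uses one gradient and polylogarithmically many exact one-dimensional searches. We also prove that, without momentum, every sequence of learning rates that never raises the cost needs $\Omega(\kappa^{3/4})$ steps on a suitable function. Among descent procedures, adapting the momentum is therefore polynomially more powerful than any adaptation of the learning rate alone.

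**Keywords:** Self-adaptation, Momentum, Descent method, Conjugate gradient, Acceleration.

## 1 Introduction

A network learns by adjusting its weights $x$ so as to minimize a cost function $f$. Backpropagation with momentum, which is Polyak's (1964) heavy-ball method, does so through

$$x_{k+1}=x_k-\eta_k\nabla f(x_k)+\alpha_k(x_k-x_{k-1}),\tag{1}$$

where $\eta_k\ge0$ is the learning rate and $\alpha_k\ge0$ the momentum. Good values are rarely known beforehand. Salomon and van Hemmen (1996) proposed to mutate them and let the cost function select among the mutants. Their experiments show a large gain once the momentum is adapted as well. Their analysis, however, covers only the learning rate and gives the same order of convergence as steepest descent. They close by asking how several parameters should be adapted together.

We study this question under the strictest form of selection. A *descent procedure* is a rule for choosing $\eta_k$ and $\alpha_k$ in (1) such that $f(x_{k+1})\le f(x_k)$ for all $k$. Every nonlinear conjugate gradient method with a monotone line search is one. Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and put $\kappa=L/\mu$. Steepest descent needs of order $\kappa$ steps to halve the error, even with exact line search (de Klerk et al. 2017). We show that a descent procedure can do it in about $\kappa^{2/3}$ steps (Theorem 1), whereas without momentum no descent procedure gets below $\kappa^{3/4}$ (Theorem 3). We first review the procedures that are already available.

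Nesterov (1983) attains the optimal order $\sqrt\kappa$. His method carries a second sequence of points and is not of the form (1). The classical conjugate gradient methods are of the form (1), but beyond quadratic functions they can be as slow as steepest descent (Nemirovsky and Yudin 1983; see also Das Gupta et al. 2023). Karimi and Vavasis (2021) obtain an accelerated guarantee by inserting steps of Nesterov's method, and so leave (1).

Goujaud et al. (2023) prove that no constant choice of $\eta$ and $\alpha$ accelerates. Ma and Zhang (2026) show that deterministic schedules fixed in advance cannot attain Nesterov's rate.

Altschuler and Parrilo (2025) reach $\kappa^{0.786\ldots}$ without momentum by means of occasional long steps. This is optimal among deterministic schedules (Jeong and Hong 2026), and feedback from cost values improves the exponent to $40/51$ (arXiv:2612.38130). These procedures need $L$ and do not guarantee descent.

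The work closest to ours is that of He and Zhang (2026), who accelerate (1) by randomizing the time grid of a predetermined schedule. As far as we know, their rate $T^{-3/2}$ is the best dimension-free rate available for (1), and the use of random times in (1) is theirs. A predetermined schedule needs $L$ and does not enforce descent. We obtain the same exponent with descent at every step and with no such knowledge. This requires a different motion, in which the cost is prescribed and the gradient acts as a constraint force.

Two further ingredients are borrowed. Our step is a version of the RATTLE integrator for constrained mechanics (Andersen 1983). The distance estimate in Lemma 8 is of the type used for accelerated level methods (Lan 2015).

The work per step matters as much as the number of steps. Each of our steps takes one gradient and polylogarithmically many *searches*, by which we mean one-dimensional root findings or minimizations involving only values of $f$. As is customary in the theory of conjugate gradients, searches are taken to be exact.

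## 2 Self-adaptation of learning rate and momentum

The procedure consists of *runs*. A run receives a desired decrease $\Delta$, a guess $\hat L$ for $L$, and a number $K\ge K_0$. Section 3.2 explains how these are supplied. During a run we rescale $f$ and $x$ so that $\Delta=1$ and $\hat L=K$, which preserves the form (1).

Throughout, $\gamma>0$ is a sufficiently small absolute constant and $K_0$ a sufficiently large one, chosen after $\gamma$.

### 2.1 The step

At the current point $x$ write $g=\nabla f(x)$, $G=|g|$ and $e=g/G$. We keep a velocity $v$ with $\langle g,v\rangle=-1$, and we demand that the cost fall by exactly $u$ in time $u$. The correction along $-e$ that this requires is the *profile*

$$r(u)=\inf\{r\ge0:\ f(x+uv-re)\le f(x)-u\}\in[0,\infty].\tag{2}$$

It is convex and $r(0)=0$. Hence

$$\theta(u)=\frac{r(u)}u\qquad\text{and}\qquad\Gamma(u)=K\,r(u)\Big(\theta(u)+\frac1G\Big)$$

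are nondecreasing. A *step of duration* $\tau$ is

$$w=v-\theta(\tau)e,\qquad x^+=x+\tau w,\qquad v^+=w-\sigma e^+,\qquad\sigma=\langle e^+,w\rangle+\frac1{G^+}.\tag{3}$$

A superscript $+$ always refers to the new point. By construction $f(x^+)=f(x)-\tau$ and $\langle g^+,v^+\rangle=-1$. Convexity gives $\langle g^+,w\rangle\ge-1$, so $\sigma\ge0$. Consecutive steps therefore satisfy (1) with

$$\eta_k=\tau_k\,\frac{\sigma_{k-1}+\theta_k}{G_k},\qquad\alpha_k=\frac{\tau_k}{\tau_{k-1}}.$$

The momentum may exceed one. A run starts with $v=-e/G$, so its first step has $\alpha=0$.

### 2.2 Mutation and selection

The durations are governed by a scale $h$, initially $1/(K\Lambda^2)$. Here

$$\Lambda=2\ln K,\qquad\delta=K^{-2/3}.$$

Let $I$ be the least integer with $(10/9)^I\ge20\Lambda$. For $0\le i\le I$ put

$$u_i=\Big(\frac{10}9\Big)^i\frac h{10},\qquad q_i=9^{\,i-I}\gamma,\qquad\beta=\frac{\gamma q_0}{\Lambda^2},\qquad B=2\ln\frac4\beta .$$

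The run repeatedly applies the first of the following rules whose condition holds.

**A. Reduction.** Suppose $\Gamma(u_i)\ge q_i$ for some $i$. Take the least such $i$ and find $U\le u_i$ with $\Gamma(U)=q_i$. Select a pair $(\tau,\ell)$ as described below, take a step of duration $\tau$, and set $h:=\ell/\Lambda$.

**B. Doubling.** If $h\le\delta/2$ and $\Gamma(Bh)\le\beta/4$, set $h:=2h$ without moving.

**C. Mutation.** Otherwise take a step of duration $\tau=h\min(\xi,\Lambda)$, where $\xi$ is a fresh exponential random variable of mean one.

For rule A we need the *landing pair* of an interval. Cut the interval, from left to right, into pieces of relative lengths $\frac14(\frac34)^j$, $j=0,1,\dots$. Consider the pieces on which the mean slope of $r$ is at least half its mean slope on the whole interval. Among these, select one on which $r$ rises most. Then $\tau$ is its right endpoint and $\ell$ is the length of the next piece. Rule A distinguishes three cases.

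- **A1.** If $i\ge1$, take the landing pair of $[0.9U,U]$.
- **A2.** If $i=0$, find $U'<U$ with $\theta(U')=\theta(U)/2$. If $U'\ge U/10$, take the landing pair of $[0,U']$.
- **A3.** If $i=0$ and $U'<U/10$, take $\tau=U'$ and $\ell=U-U'$.

The run *succeeds* and ends once the durations add up to at least $1/2$. It is abandoned if $|v|>20$ or after $N(K)=\lceil\Lambda^{73}K^{2/3}\rceil$ steps. It is also abandoned if an instruction cannot be carried out or a step needs more than $\Lambda^2$ searches, which happens only with unsuitable inputs. Since every step lowers the cost, an abandoned run does no harm. The next run starts where it ended.

## 3 Convergence proof and acceleration estimates

From now on $f:\mathbb R^n\to\mathbb R$ is convex, with $L$-Lipschitz gradient and bounded sublevel sets. Its minimum is $f^*$ and its set of minimizers is $X^*$. The letters $C$ and $c$ denote positive absolute constants.

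**Theorem 1.** Let $0<\epsilon<f(x_0)-f^*$, and let $\chi\ge3$ satisfy

$$L\operatorname{dist}(x,X^*)^2\le\chi\,(f(x)-f^*)\quad\text{whenever}\quad\epsilon\le f(x)-f^*\le f(x_0)-f^*.\tag{4}$$

The procedure of Section 3.2, which is given none of $L$, $\chi$ and $\epsilon$, is a descent procedure. The expected number of steps until $f(x_k)-f^*\le\epsilon$ is at most

$$C\,\chi^{2/3}(\ln\chi)^C\Big(1+\ln\frac{f(x_0)-f^*}\epsilon\Big).$$

Step $k$ uses one gradient and $O(\log^2(k+2))$ searches.

For strongly convex $f$ one can take $\chi=3\kappa$. For convex $f$ whose initial sublevel set lies within distance $R$ of $X^*$, one can take $\chi=\max(3,LR^2/\epsilon)$. These are the two rates announced in the abstract. Both rest on the following statement about a single run, which is proved in the Appendix.

**Theorem 2.** Let a run start at a point $x$ with $f(x)-f^*\ge2\Delta$. Suppose $\hat L\ge L$ and $\hat L\operatorname{dist}(x,X^*)^2\le K\Delta$. Then the run succeeds, and so lowers $f$ by at least $\Delta/2$, with probability at least $1/2$.

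### 3.1 Idea of the proof

Convexity limits the total weight $\sum(\theta/G+\sigma/G^+)$ of the gradients added to the velocity. The only obstacle is the excess kinetic energy $\theta^2-\sigma^2$ created by each step.

With exponential durations, each time of turning is uniformly distributed between its two neighbors. For a motion confined to a plane, the excess then has mean zero, however rough the profile. What remains is due to the gradient leaving the plane. This is of second order and is harmless as long as $\Gamma$ is small.

Rules A and B keep $\Gamma$ small without making the steps needlessly short. Doubling $h$ costs energy, but rule A selects steps that dissipate enough to pay for all later doublings. On average, each step then contributes about $K^{-2/3}$ to the elapsed time or to the total weight. Both totals are bounded, which gives the exponent $2/3$.

### 3.2 Dispensing with a priori knowledge

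A *round of type* $j$, where $K=2^j\ge K_0$, begins with one steepest-descent step with exact line search. Let $G$ be the gradient norm before this step, let $\Delta_0$ be the decrease obtained, and put $L_0=G^2/(2\Delta_0)$. The round then performs, one after another, the runs with

$$\Delta=2^i\Delta_0/8,\qquad\hat L=2^{i'}L_0,\qquad0\le i,i'\le j.$$

It takes at most $c_j=1+(j+1)^2N(2^j)$ steps. In epoch $m=1,2,\dots$ the procedure performs $\lfloor2^m/(j^2c_j)\rfloor$ rounds of each type $j$. It stops if a gradient vanishes.

*Proof of Theorem 1.* Let $F\ge\epsilon$ be the error at the start of a round. Smoothness gives $G^2/(2L)\le\Delta_0\le F$. Convexity gives $F\le G\operatorname{dist}(x,X^*)$, so $LF\le\chi G^2$ by (4). Hence

$$\Delta_0\le F\le2\chi\Delta_0,\qquad L_0\le L\le2\chi L_0.$$

Let $j$ be the least type with $2^j\ge16\chi$. A round of this type contains a run with $F/8\le\Delta\le F/4$ and $L\le\hat L\le2L$. When that run starts, either the error is already below $\max(F/2,\epsilon)$, or it is at least $2\Delta$ and

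$$\hat L\operatorname{dist}(x,X^*)^2\le2\chi F\le K\Delta.$$

In the latter case Theorem 2 applies. So with conditional probability at least $1/2$, the round ends with an error of at most $\max(15F/16,\epsilon)$.

No other round raises the cost. The number $M$ of rounds of type $j$ that are needed therefore has mean $O(1+\ln((f(x_0)-f^*)/\epsilon))$. Epoch $m$ takes at most $2^{m+1}$ steps, so these rounds are completed within $Cj^2c_jM$ steps. Finally, epoch $m$ uses only types $j=O(m)$ and, for large $m$, contains at least $c2^m$ steps. This gives the bound on the searches. □

## 4 Performance without momentum

One might hope that a sufficiently clever choice of learning rates makes the momentum unnecessary. It does not, even if the choice is made with complete knowledge of $f$.

**Theorem 3.** For every sufficiently large integer $\kappa$ there are a smooth strongly convex function with condition number at most $\kappa$, in at most $2\kappa$ dimensions, and a starting point with the following property. Every sequence (1) with $\alpha_k=0$ and nonincreasing cost needs at least $c\,\kappa^{3/4}$ steps to halve the error.

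The proof is in the Appendix. It combines the classical polynomial bound for quadratic functions with the overshoot of an asymmetric Huber function. Such overshoot arguments are known from the study of anytime schedules (Kornowski and Shamir 2024), where the function may depend on the schedule. Here one function has to defeat all sequences of learning rates. Table 1 collects the exponents.

**Table 1.** Exponent $a$ in the number of steps $\chi^a$, up to logarithms, for procedures of the form (1).

| Procedure | Descent guaranteed | $a$ |
|---|---|---|
| Steepest descent, exact line search | yes | 1 |
| Best constant $\eta$ and $\alpha$ | no | 1 |
| Altschuler and Parrilo (2025), $\alpha=0$ | no | 0.786 |
| arXiv:2612.38130, $\alpha=0$ | no | 0.784 |
| He and Zhang (2026) | no | 2/3 |
| Any descent procedure with $\alpha=0$ (Theorem 3) | yes | **at least 3/4** |
| Self-adaptation of $\eta$ and $\alpha$ (Theorem 1) | yes | **2/3** |

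## 5 Conclusion

Letting the cost function determine both learning rate and momentum yields a provable acceleration on all smooth convex problems with bounded sublevel sets.

- The procedure keeps the two-term form (1) and lowers the cost at every step.
- It needs no problem constants, and its bound does not depend on the dimension.
- Its worst case is polynomially better than that of every descent procedure without momentum.

Several problems remain open. We have not shown that the exponent $2/3$ is optimal. Our constants and logarithmic factors are far too large for practical use, and we have not analyzed inexact searches. Nor do we know whether the original two-candidate rule of Salomon and van Hemmen accelerates when it is applied to the momentum.

## Appendix

We first prove Theorem 2, by way of five lemmas. In the units of the run, $\nabla f$ is $K$-Lipschitz, the initial error is at least $2$, and some minimizer $x^*$ lies within distance $1$ of the starting point. The constants $C$ and $c$ below do not depend on $\gamma$.

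Before each step we have $|v|\le20$ and hence $G\ge1/20$. Rule A gives $\ell\le\Lambda h$ and never increases $h$, so $h\le\delta$ throughout. All durations are at most $u_I\le3\Lambda\delta\le1/4$. Moreover,

$$q_0\ge c\gamma\Lambda^{-21},\qquad\beta\ge c\gamma^2\Lambda^{-23},\qquad1\le B\le\Lambda.$$

We use the standard inequalities (Nesterov 2004, Theorem 2.1.5)

$$\frac{|\nabla f(y)-\nabla f(x)|^2}{2K}\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac K2|y-x|^2.\tag{5}$$

Write $p=r'$ and $y(u)=x+uv-r(u)e$, and let $m(u_1,u_2)$ be the mean slope of $r$ between any two times $u_1<u_2$.

### The profile

**Lemma 4.** The set $\{u\ge0:Kr(u)/G\le1/8\}$ is a closed interval, with equality at its right endpoint if it is bounded. On this interval $r$ is continuously differentiable, $p(0)=0$, and

$$|\nabla f(y(u))-g|^2\le2KG\,r(u),\qquad\theta(u)^2\le p(u)^2\le\frac{8K|v|^2r(u)}G.\tag{6}$$

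If $\Gamma(u)\le\gamma$ and $u\le3\Lambda\delta$, then

$$p(u)\le1,\qquad\frac{\theta(u)}G\ge\frac{c\,\Gamma(u)\,\delta}{\Lambda^2}.\tag{7}$$

*Proof.* The set is a closed interval because $r$ is convex and lower semicontinuous. Since $f(y(u))=f(x)-u$, the middle term of (5) at $y=y(u)$ equals $Gr(u)$. This is the first inequality of (6).

On the interval it implies $\langle\nabla f(y(u)),e\rangle\ge G/2$. The implicit function theorem continues the root of $f(x+uv-re)=f(x)-u$ to a neighborhood of $u$. By convexity in $r$ it remains the smallest root. This proves differentiability and the statement about the endpoint. It also gives

$$p(u)=\frac{\langle\nabla f(y(u))-g,v\rangle}{\langle\nabla f(y(u)),e\rangle},$$

from which the rest of (6) follows.

As $Kr/G\le\Gamma$, we obtain $p^2\le3200\gamma\le1$. Finally, (6) gives

$$\Gamma=Ku\theta^2+Ku\theta/G\le(3200K^2u^2+Ku)\,\theta/G\le C\Lambda^2\delta^{-1}\theta/G.\qquad\square$$

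In particular, $\Gamma$ and $\theta$ start at zero and are continuous until $\Gamma$ reaches $1/8$. So the numbers $U$ and $U'$ in rule A exist.

The next lemma says that the old profile predicts the new one up to a small relative error. For $\tau,\ell>0$ put

$$b=p(\tau)-\theta(\tau)\ge0,\qquad d=m(\tau,\tau+\ell)-p(\tau)\ge0,\qquad A=\frac{p(\tau)}G.$$

**Lemma 5.** Suppose $Kr(\tau+\ell)/G\le\nu\le\gamma$. After a step of duration $\tau$,

$$(1-C\nu)b\le\sigma\le b,\qquad\theta^+(\ell)\le d+C\nu(b+d),\qquad\frac{\theta(\tau)}G+\frac\sigma{G^+}\ge0.9A.$$

*Proof.* Put $y=y(\tau+\ell)$ and write $\nabla f(y)=\bar G\bar e$ with $|\bar e|=1$. By (6), both $g^+$ and $\nabla f(y)$ lie within $\sqrt{2\nu}\,G$ of $g$. Hence $e$, $e^+$ and $\bar e$ have mutual distances at most $C\sqrt\nu$, and their inner products are at least $1-C\nu$.

The formula for $p$ gives $\langle g^+,v\rangle+1=p(\tau)\langle g^+,e\rangle$. Thus $\sigma=b\langle e^+,e\rangle$, which yields the first and third claims.

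For the second claim, note that $y=x^++\ell(w-(b+d)e)$. For a small $\lambda\ge0$, compare it with

$$\tilde y=x^++\ell\big(w-(1+\lambda)(b+d)e^+\big)=y+\ell(b+d)\big(e-(1+\lambda)e^+\big).$$

We have $K\ell(b+d)\le Kr(\tau+\ell)\le2\nu\bar G$ and $|e-(1+\lambda)e^+|\le1$. The upper bound in (5) therefore gives

$$f(\tilde y)-f(y)\le\ell(b+d)\,\bar G\,\big[1-(1+\lambda)(1-C\nu)+\nu\big].$$

The bracket is nonpositive if $\lambda$ is a suitable constant multiple of $\nu$. Then $f(\tilde y)\le f(x^+)-\ell$. Substituting $w=v^++\sigma e^+$ in $\tilde y$ and using (2), we find $\theta^+(\ell)\le(1+\lambda)(b+d)-\sigma$. □

### The energy balance

With each state we associate

$$W=\mathbb E\,\theta\big(h\min(\xi,\Lambda)\big)^2,\qquad D=W+\frac\beta{Kh}.$$

Here $W$ is the mean energy that a mutation step would add, and the second term is a reserve for doublings. The balance of a step is

$$Y=\theta(\tau)^2-\sigma^2+D^+-D.$$

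The quantity $D$ is finite initially, as checked below, and the next two lemmas keep it so.

**Lemma 6.** A step by rule C satisfies $\tau\sigma^2\le1/K$ and, conditionally on the past,

$$\mathbb EY\le C\gamma\,\mathbb EA+2/K,\qquad\mathbb E(A+\tau)\ge\Lambda^{-72}\delta.$$

*Proof.* Rule A does not apply, so $\Gamma(2\Lambda h)<\gamma$. Let $\ell=h\min(\xi',\Lambda)$ be an independent copy of $\tau$. Since $h$ is unchanged and $\mathbb E\theta(\tau)^2=W$,

$$\mathbb EY=\mathbb E\big[\theta^+(\ell)^2-\sigma^2\big].$$

Condition on a value of $\xi+\xi'$ below $\Lambda$. Then $u=\tau+\ell$ is fixed and $\tau$ is uniform on $(0,u)$. Direct differentiation gives

$$\frac{\partial}{\partial\tau}\left[\frac{r(\tau)^2}\tau+\frac{(r(u)-r(\tau))^2}{u-\tau}\right]=d^2-b^2.\tag{8}$$

The bracket tends to $r(u)^2/u$ at both ends of $(0,u)$, so $d^2-b^2$ has conditional mean zero. The event $\xi+\xi'\ge\Lambda$ has probability $(1+\Lambda)e^{-\Lambda}\le1/K$, and $d\le1$ by (7). Hence $\mathbb Ed^2\le\mathbb Eb^2+1/K$.

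Lemma 5 with $\nu=Kr(2\Lambda h)/G$ now gives $\mathbb EY\le C\nu\,\mathbb Eb^2+2/K$. By convexity, $b\le p(\tau)\le p(\Lambda h)\le2\theta(2\Lambda h)$. Therefore

$$\nu b^2\le2Kr(2\Lambda h)\,\theta(2\Lambda h)\,A\le2\gamma A,\qquad\tau\sigma^2\le4\Lambda h\,\theta(2\Lambda h)^2\le2\gamma/K.$$

It remains to bound $\mathbb E(A+\tau)$. If $h>\delta/2$, then $\mathbb E\tau\ge\delta/4$. Otherwise $\Gamma(Bh)>\beta/4$, because rule B does not apply. With probability $e^{-B}=\beta^2/16$ we have $\tau\ge Bh$, and then $A\ge c\beta\delta/\Lambda^2$ by (7). Thus $\mathbb EA\ge c\gamma^6\Lambda^{-71}\delta\ge\Lambda^{-72}\delta$. □

**Lemma 7.** Rule B does not increase $D$. A step by rule A satisfies

$$Y\le C\gamma A,\qquad A\ge\Lambda^{-72}\delta,\qquad\tau\theta(\tau)^2\le1/K.$$

No step needs more than $\Lambda^2$ searches.

*Proof.* We have $\theta(u)^2\le\Gamma(u)/(Ku)$, which gives the third inequality. It also shows that after a doubling the new $W$ is at most

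$$\theta(Bh)^2+e^{-B/2}\theta(2\Lambda h)^2\le\frac\beta{2Kh}.$$

This is exactly the amount by which the reserve falls.

We turn to rule A and put $\Theta=\theta(U)$. By (7), $\Theta/G\ge cq_0\delta/\Lambda^2$. In particular $\Theta\ge1/K$. Write $p=p(\tau)$ and $m=m(\tau,\tau+\ell)\ge p$.

Consider first the landing pair of an interval in $[0,U]$ on which $r$ has mean slope $\bar m\ge\Theta/2$ and total rise $\rho$. The eligible pieces carry a rise of at least $\rho/2$. Choose $J=O(\Lambda)$ with $(3/4)^J\le1/(8K)$. All slopes are at most $1$, so the pieces with $j\ge J$ carry at most $\rho/4$. The selected piece therefore rises by at least $\rho/(4J)$, and its index is $O(\Lambda)$. The next piece is eligible too, so its slope is at most $4/3$ times that of the selected one. Consequently

$$p\ge\bar m/2,\qquad m\le\tfrac43p,\qquad p\ell\ge c\rho/\Lambda.\tag{9}$$

We claim that in all three cases

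$$p\ge\Theta/4,\qquad p\ell\ge c\,r(U)/\Lambda,\qquad X:=\theta(\tau)^2-b^2+d^2-W\le-0.1\,m^2.\tag{10}$$

Note that $\theta(\tau)^2-b^2=2p\,\theta(\tau)-p^2$.

*Case A1.* Since $0.9U\le u_{i-1}$, we have $\Gamma(0.9U)<\Gamma(U)/9$. As $\Gamma=K(r^2/u+r/G)$, this forces $r(0.9U)\le r(U)/3$. So $\rho\ge\frac23r(U)$ and $\bar m\ge\frac{20}3\Theta$. By (9), $\theta(\tau)\le\Theta\le0.3p$ and $d\le p/3$. Hence $X\le(0.6-1+\frac19)p^2\le-0.1m^2$.

*Case A2.* Since $U\le h/10$, we have $W\ge e^{-1/10}\Theta^2\ge0.9\Theta^2$. Moreover $\bar m=\Theta/2$, $\rho\ge r(U)/20$ and $\theta(\tau)\le\Theta/2$. Hence $X\le p\Theta-\frac89p^2-0.9\Theta^2\le-\frac12p^2\le-0.1m^2$.

*Case A3.* Again $W\ge0.9\Theta^2$. Now $\theta(\tau)=\Theta/2\le p\le m\le\frac{10}9\Theta$ and $\ell\ge0.9U$. Hence $X\le(\frac14+(\frac{11}{18})^2-0.9)\Theta^2\le-0.1m^2$.

This proves (10), and with it the lower bound on $A$.

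Since $h^+=\ell/\Lambda$, we have $W^+\le\theta^+(\ell)^2$. Using $q_0\le\Gamma(U)$ and (10), we bound the new reserve by

$$\frac{\beta\Lambda}{K\ell}\le\frac{\gamma\,r(U)(\Theta+1/G)}{\Lambda\ell}\le C\gamma\,p\Big(\Theta+\frac1G\Big)\le C\gamma(m^2+A).$$

As $\tau+\ell\le U$, Lemma 5 applies with $\nu=\gamma$. It yields $Y\le X+C\gamma(m^2+A)\le C\gamma A$.

Finally, $r(U)\ge q_0/(21K)$ and $p\le1$, so (10) gives $h^+\ge K^{-2}$. There are thus $O(\Lambda)$ doublings between two steps. Each needs $O(I)=O(\ln\Lambda)$ searches, and a landing pair needs $O(\Lambda)$. □

### The potential

Let $t$ be the sum of the durations so far, and put

$$s=1-t,\qquad z=x+sv-x^*,\qquad\omega=s^2+\tfrac18,\qquad\Psi=|z|^2+\tfrac18|v|^2+\omega D.$$

During the run $s\ge1/4$.

**Lemma 8.** Every step satisfies $\mathbb E(\Psi^+-\Psi)\le-\frac18\mathbb EA+C/K$, conditionally on the past.

*Proof.* Write $\theta=\theta(\tau)$ and $a=\theta/G+\sigma/G^+$. Squaring $v-\theta e=v^++\sigma e^+$ gives

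$$|v^+|^2-|v|^2=2a+\theta^2-\sigma^2.$$

The current error is at least $2-t=1+s$. By convexity, $\langle g,z\rangle\ge f(x)-f^*-s\ge1$, and likewise $\langle g^+,z^+\rangle\ge1$. Squaring the identity $z-s\theta e=z^++s^+\sigma e^+$ therefore gives

$$|z^+|^2-|z|^2\le-2s^+a+s^2\theta^2-(s^+)^2\sigma^2.$$

Since $s^+\ge1/4$ and $a\ge0.9A$,

$$\Psi^+-\Psi\le-A/5+\omega(\theta^2-D)+\omega^+(D^+-\sigma^2).$$

We have $0\le\omega-\omega^+\le2\tau$. So the last two terms together are at most $\omega^+Y+2\tau\theta^2$, and also at most $\omega Y+2\tau\sigma^2$. For rule A use the first bound and Lemma 7. For rule C use the second bound and Lemma 6. As $\gamma$ is small, the claim follows. □

*Proof of Theorem 2.* At the start $G\ge2$ by convexity, so $|v|\le1/2$ and $|z|\le3/2$. On the interval of Lemma 4, inequality (6) gives $\theta(u)\le Ku$ and hence $Kr(u)/G\le K^2u^2/2$. That interval therefore contains $\Lambda h=1/(K\Lambda)$. It follows that $D\le\Lambda^{-2}+\gamma$ and $\Psi\le3$.

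Write $N=N(K)$. By Lemmas 7 and 8,

$$\Psi_k+\tfrac18\sum_{j<k}A_j+\frac{C(N-k)}K,$$

stopped at the end of the run, is a nonnegative supermartingale. Its initial value is at most $4$ because $N/K\to0$.

If $|v|>20$, then $\Psi>50$. By the maximal inequality this has probability at most $0.08$.

Furthermore, $\mathbb E\sum A_j\le32$ and $\sum\tau_j\le1$. By Lemmas 6 and 7, the expected number of steps is at most $33\Lambda^{72}/\delta$. The probability of reaching $N$ steps is thus at most $33/\Lambda\le0.4$. By Lemmas 4 and 7 the run is not abandoned for any other reason. □

### Descent without momentum

*Proof of Theorem 3.* In this proof put $K=\kappa-1$, $T=\lfloor10^{-4}K^{3/4}\rfloor$ and $S=12\sqrt K$. Let $\lambda_0,\dots,\lambda_T$ be the extremal points of the Chebyshev polynomial $\mathcal T_T$, mapped affinely to $[1/K,1]$. Define

$$\phi(z)=\frac{z^2}{2K}+\begin{cases}z^2/2,&z\ge-1,\\-z-1/2,&z\le-1,\end{cases}\qquad f(z,y)=\sum_{j=1}^K\phi(z_j)+\frac12\sum_{i=0}^T\lambda_iy_i^2.$$

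All curvatures lie in $[1/K,1+1/K]$, and $f^*=0$. Start at $z_j=-j$ and $y_i=\sqrt{2/\lambda_i}$. For large $K$ the initial cost is at most $0.7K^2$.

We show by induction that the first $T$ learning rates are at most $S$. Assume this for the first $k\le T$ of them, and let $H$ be their sum.

*The sum $H$ is small.* Put $P(\lambda)=\prod_{j<k}(1-\eta_j\lambda)$. The coordinate $y_i$ contributes $P(\lambda_i)^2$ to the cost, so descent implies $|P(\lambda_i)|\le K$. By Lagrange interpolation, a polynomial of degree at most $T$ that is bounded by $1$ at the extremal points of $\mathcal T_T$ is bounded by $|\mathcal T_T|$ at all real points outside $[-1,1]$. Hence

$$2^{H/S}\le P(-1/S)\le K\,\mathcal T_T(1+8/S)\le Ke^{4T/\sqrt S}.$$

For large $K$ this gives $H\le K/100$.

*Many coordinates remain negative.* Let $\Pi=P(1/K)\in[0.99,1]$. While $z_j\le-1$, a step multiplies $z_j-K$ by $1-\eta/K$. So $z_j=K-\Pi(K+j)$ for every $j$ for which this number is at most $-1$. These coordinates cover $[-0.98K,-1]$ with spacing at most $1$. In particular, the cost is at least $0.47K^2$, which is more than half its initial value.

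In addition, all $z_j\le S$. Indeed, a step with $\eta\le S$ moves a nonpositive coordinate to at most $\eta$ and does not increase a positive one.

*A longer step raises the cost.* Suppose the next learning rate is $\eta>S$. At least $S/2-2$ coordinates lie in $[-\min(\eta,K)/2,-1]$. Each of them costs at most $\eta$ and is moved to at least $\eta/2$. Together they raise the cost by at least

$$(S/2-2)(\eta^2/8-\eta)\ge S\eta^2/20>7K\eta.$$

The other coordinates cannot make up for this.

- If $z_j\le0$, convexity bounds the decrease by $\eta\,\phi'(z_j)^2\le\eta(2+4\phi(z_j)/K)$. These decreases add up to at most $6K\eta$.
- If $0<z_j\le S$, the new coordinate is at most $-(\eta-1)z_j$. Its cost is at least $(\eta-1)z_j-\frac12+z_j^2/(2K)\ge\phi(z_j)-\frac12$.
- If $\lambda_i\ge2/S$, the cost of $y_i$ does not decrease. If $\lambda_i<2/S$, it has never increased, so it can fall by at most $1$.

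The total decrease is at most $6K\eta+K/2+T+1\le7K\eta$, which contradicts descent. This completes the induction. The case $k=T$ shows that the error has not been halved after $T$ steps. □
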